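\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MPH}{\operatorname{MPH}^*}

\begin{document}

\title{\bf Deriving common-shock compound distributions through one first-step equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bladt, Cheung, Peralta and Woo showed that two compound sums with common-shock discrete phase-type counts have a joint distribution in Kulkarni's class $\MPH$, provided that the pairs of claims are independent copies of an $\MPH$ vector and are independent of the counts. We give a short, self-contained proof of this result, with the same explicit representation. Multiplying each block of the resolvent equation of that representation by the initial vector of the claims turns it into the first-step equation of the counting chain. No Markov processes are concatenated, and no cases are distinguished. The same first-step equation gives the joint distribution of the counts. It also shows that, in this model, bivariate matrix-exponential claims yield bivariate matrix-exponential sums, even when the two claims in a pair are dependent.
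\end{abstract}

\section{Introduction}

Much of the appeal of phase-type distributions in risk theory comes from their closure properties, for which \cite{BN17} is a general reference. A classical example concerns aggregate losses. If the number of claims is discrete phase-type (DPH), and the claims are independent and identically distributed (i.i.d.) phase-type variables independent of that number, then the total is phase-type \citep[Theorem 2.2.5]{Neuts81}.

Several lines of business call for multivariate versions of these distributions. \cite{Assaf84} used the entrance times of a Markov process into closed sets, and \cite{Kulkarni89} defined the larger class $\MPH$ through accumulated rewards. \cite{BN10} studied the multivariate matrix-exponential (MME) distributions, which are those with a rational joint Laplace transform; \cite{Peralta26} compares these with reward representations. Multivariate aggregate claims with phase-type ingredients were treated by \cite{HeRen16} and \cite{RenZitikis17}, and DPH distributions with Bernoulli or geometric rewards by \cite{PauliFutschik26}.

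\cite{BCPW25} proposed the common-shock discrete phase-type (CDPH) distributions, in which two counts are the lifetimes of Markov chains that share an initial stretch of their paths. A continuous-time counterpart appears in \cite{BPY25}. The distribution theory of \cite{BCPW25} begins with the joint probability mass function (pmf), their Proposition 2.1. It culminates in their Proposition 3.3, which we regard as the main result: CDPH counts, together with an independent sequence of i.i.d.\ $\MPH$ claim pairs, produce $\MPH$ compound sums with explicit parameters. Their proof, the only earlier one known to us, glues together a random number of Markov jump processes, one for each step of a counting chain. It then follows the transitions and rewards of the glued process through the shared period, the independent period, and the periods in which only one line is active. Independent matrix-exponential claims are handled by a separate argument, which passes from the pmf to the probability generating function (pgf) and then to the Laplace transform.

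In this paper, we obtain all of these statements from the first-step equation
\[
\bm g=\bm A(\bm t+\bm T\bm g),
\]
where $\bm T$ and $\bm t$ hold the transition and termination probabilities of the counting chain, and $\bm A$ is a diagonal matrix of weights. One choice of weights gives the pgf of the counts, and another gives the Laplace transform of the sums. The resolvent equation of the proposed $\MPH$ representation reduces to this same equation after one multiplication, which proves the main result. Thus there is no glued process whose Markov property, intensities and rewards need checking, and the block structure of $\bm T$ plays no part in the reduction. As a by-product, the matrix-exponential statement no longer needs independence within a claim pair.

The tools are classical. First-step analysis is standard, the use of transforms to verify a Kronecker representation of a compound distribution goes back to the univariate result in \cite{Neuts81}, and our elimination step is the one behind the Sherman--Morrison--Woodbury identity. The counting chain and the representation are those of \cite{BCPW25}, although we use none of their results. Our contribution is the shorter derivation of the results on compound sums. The pmf is included for completeness: its original proof is already a single conditioning argument, and the only saving there is that the pmf and the pgf are obtained together.

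Section \ref{sec:counts} states the first-step equation and applies it to the counts. Section \ref{sec:sums} treats compound sums, the main result being Proposition \ref{prop:main}. Section \ref{sec:conclusion} concludes.

\section{The first-step equation and CDPH distributions}\label{sec:counts}

We write $\bm 1$ for a column vector of ones, $\bm e_i$ for the $i$-th canonical column vector, $\otimes$ for the Kronecker product and $\odot$ for the entrywise product. Product sets are ordered lexicographically.

\subsection{Background on terminating Markov chains}

Let $Z=\{Z(n)\}_{n\ge0}$ be a Markov chain on a finite set $\mathcal F$ with subprobability matrix $\bm T$ and termination probabilities $\bm t=\bm 1-\bm T\bm 1$. We assume that $\bm T$ is \emph{transient}, meaning that $\bm T^n\to\bm 0$. The termination time $\sigma:=\inf\{n: Z(n)\notin\mathcal F\}$ is then almost surely finite. A subscript on $\mathbb P$ or $\mathbb E$ indicates the initial state.

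\begin{lemma}\label{lem:firststep}
Let $a:\mathcal F\to[0,1]$ and $\bm A=\diag(a)$. Then $\bm I-\bm A\bm T$ is invertible, and the vector with entries $g(z):=\mathbb E_z\bigl(\prod_{n=0}^{\sigma-1}a(Z(n))\bigr)$ is the unique solution of
\begin{equation}\label{eq:firststep}
\bm g=\bm A(\bm t+\bm T\bm g).
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on $Z(1)$ gives \eqref{eq:firststep}. Since $\bm 0\le(\bm A\bm T)^n\le\bm T^n\to\bm 0$ entrywise, $1$ is not an eigenvalue of $\bm A\bm T$.
\end{proof}

Next we recall the class of \cite{Kulkarni89}. A subintensity matrix has non-negative off-diagonal entries and non-positive row sums. Let $J$ be a Markov jump process on a finite set $\mathcal C$ with initial probability vector $\bm\pi$, invertible subintensity matrix $\bm S$, termination rates $\bm s=-\bm S\bm 1$ and termination time $\delta$. Let $\bm R=\{r_{kj}\}$ be a non-negative matrix with rows $\bm r_1$ and $\bm r_2$. Then $\MPH(\bm\pi,\bm S,\bm R)$ denotes the joint distribution of
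\[
X_k=\int_0^\delta r_{k,J(u)}\,du,\qquad k\in\{1,2\}.
\]
Its Laplace transform is well known, and is itself a case of Lemma \ref{lem:firststep}.

\begin{lemma}[\citealp{Kulkarni89}]\label{lem:kulkarni}
The time $\delta$ is almost surely finite. For $\theta_1,\theta_2\ge0$ and $\bm\Delta=\diag(\theta_1\bm r_1+\theta_2\bm r_2)$, the matrix $\bm\Delta-\bm S$ is invertible and
\[
\mathbb E\bigl(e^{-\theta_1X_1-\theta_2X_2}\bigr)=\bm\pi(\bm\Delta-\bm S)^{-1}\bm s.
\]
\end{lemma}

\begin{proof}
As $\bm S$ has no zero row, the diagonal entries of $\bm\Lambda:=\diag(-S_{jj})$ are positive. The jump chain of $J$ has matrix $\bm K=\bm I+\bm\Lambda^{-1}\bm S$. It is transient, because the decreasing sequence $\bm K^n\bm 1$ tends to a vector in the kernel of $\bm S$; hence $\delta<\infty$. Given the jump chain, the holding times are independent and exponential. The transform is therefore $\bm\pi\bm g$, with $\bm g$ as in Lemma \ref{lem:firststep} for the matrix $\bm K$ and the weights $\bm A=(\bm\Lambda+\bm\Delta)^{-1}\bm\Lambda$. Finally, $(\bm\Lambda+\bm\Delta)(\bm I-\bm A\bm K)=\bm\Delta-\bm S$ and $(\bm\Lambda+\bm\Delta)\bm A(\bm 1-\bm K\bm 1)=\bm s$.
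\end{proof}

\subsection{Definition and joint distribution of CDPH}

The parameters of a CDPH distribution are a probability vector $\bm\alpha$ and a transient matrix $\bm P$ on a finite set $\mathcal E$, transient matrices $\bm Q_1,\bm Q_2$ on a disjoint finite set $\mathcal S$, and a non-negative matrix $\bm U=\{u_{ij}\}_{i\in\mathcal E,j\in\mathcal S}$ with $\bm P\bm 1+\bm U\bm 1=\bm 1$. Two chains $M_1$ and $M_2$ start in a common state drawn from $\bm\alpha$. They move together according to $(\bm P\ \ \bm U)$ up to and including the time $\tau_{1,2}$ at which they enter $\mathcal S$. From then on they move independently, $M_k$ according to $\bm Q_k$, until $M_k$ is absorbed in a cemetery $\partial$ at time $\tau_k$. The distribution of $(\tau_1,\tau_2)$ is denoted by $\operatorname{CDPH}(\bm\alpha,\bm P,\bm U,\bm Q_1,\bm Q_2)$, and we put $\bm q_k=\bm 1-\bm Q_k\bm 1$.

Here, as for $J$, we follow the usual convention that termination is certain from every state. This costs no generality, since the parameters at states that a process cannot reach may be changed without affecting any of the distributions considered.

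From now on, $Z$ is the pair $(M_1,M_2)$, terminated on reaching $(\partial,\partial)$, and $(i,i)$ is identified with $i$ for $i\in\mathcal E$. The definition just given says that $Z$ is a Markov chain on
\[
\mathcal F=\mathcal E\cup(\mathcal S\times\mathcal S)\cup(\{\partial\}\times\mathcal S)\cup(\mathcal S\times\{\partial\})
\]
with initial vector and subprobability matrix
\begin{equation}\label{eq:T}
\bm\beta=(\bm\alpha,\bm 0,\bm 0,\bm 0),\qquad
\bm T=\begin{pmatrix}
\bm P&\bm U^*&\bm 0&\bm 0\\
\bm 0&\bm Q_1\otimes\bm Q_2&\bm q_1\otimes\bm Q_2&\bm Q_1\otimes\bm q_2\\
\bm 0&\bm 0&\bm Q_2&\bm 0\\
\bm 0&\bm 0&\bm 0&\bm Q_1
\end{pmatrix},
\end{equation}
where $\bm U^*$ has entry $u_{ij}$ in position $(i,(j,j))$ and zeros elsewhere. The matrix $\bm T$ is transient because both coordinates terminate. Let $b_k(z)$ be $0$ if the $k$-th coordinate of $z$ is $\partial$, and $1$ otherwise. As row vectors,
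\begin{equation}\label{eq:b}
\bm b_1=(\bm 1^\intercal,\bm 1^\intercal,\bm 0,\bm 1^\intercal),\qquad
\bm b_2=(\bm 1^\intercal,\bm 1^\intercal,\bm 1^\intercal,\bm 0),
\end{equation}
and
\begin{equation}\label{eq:alive}
b_k(Z(n))=1\quad\text{if and only if}\quad n<\tau_k.
\end{equation}

The next proposition recovers Proposition 2.1 and Corollary 2.2 of \cite{BCPW25}. It is not needed for the main result.

\begin{proposition}\label{prop:counts}
Let $\zeta_0,\zeta_1,\zeta_2\in[0,1]$ and $\bm v_k:=\zeta_k(\bm I-\zeta_k\bm Q_k)^{-1}\bm q_k$. For $i\in\mathcal E$,
\begin{equation}\label{eq:pgf}
\mathbb E_i\bigl(\zeta_0^{\tau_{1,2}}\zeta_1^{\tau_1-\tau_{1,2}}\zeta_2^{\tau_2-\tau_{1,2}}\bigr)
=\zeta_0\,\bm e_i^\intercal(\bm I-\zeta_0\bm P)^{-1}\bm U(\bm v_1\odot\bm v_2),
\end{equation}
which is the pgf of $(\tau_1,\tau_2)$ when $\zeta_0=\zeta_1\zeta_2$. Under $\mathbb P_i$, the pmf of $(\tau_{1,2},\tau_1-\tau_{1,2},\tau_2-\tau_{1,2})$ is
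\begin{equation}\label{eq:psi}
\psi_i(m,\ell_1,\ell_2)=\bm e_i^\intercal\bm P^{m-1}\bm U\bigl((\bm Q_1^{\ell_1-1}\bm q_1)\odot(\bm Q_2^{\ell_2-1}\bm q_2)\bigr),\qquad m,\ell_1,\ell_2\ge1,
\end{equation}
and
\begin{equation}\label{eq:pmf}
\mathbb P_i(\tau_1=n_1,\tau_2=n_2)=\sum_{m=1}^{\min\{n_1,n_2\}-1}\psi_i(m,n_1-m,n_2-m),\qquad n_1,n_2\ge2.
\end{equation}
The unconditional formulas have $\bm\alpha$ in place of $\bm e_i^\intercal$.
\end{proposition}

\begin{proof}
In Lemma \ref{lem:firststep}, take $a=\zeta_0$ on $\mathcal E$ and $a=\zeta_1^{b_1}\zeta_2^{b_2}$ elsewhere (with $0^0=1$), so that $g(i)$ is the left-hand side of \eqref{eq:pgf}. From a state $(j,j)\in\mathcal S\times\mathcal S$ the coordinates move independently, so the same lemma applied to $\bm Q_1$ and $\bm Q_2$ gives $g(j,j)=v_1(j)v_2(j)$. The rows of \eqref{eq:firststep} indexed by $\mathcal E$ thus read
\[
\bm g_{\mathcal E}=\zeta_0\bigl(\bm P\bm g_{\mathcal E}+\bm U(\bm v_1\odot\bm v_2)\bigr),
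\]
which is \eqref{eq:pgf}. Expanding the inverses in geometric series and comparing coefficients gives \eqref{eq:psi}. Summing over the value of $\tau_{1,2}$ gives \eqref{eq:pmf}, and averaging over $i$ gives the unconditional formulas.
\end{proof}

\section{Compound sums with CDPH counts}\label{sec:sums}

Throughout this section, $(\tau_1,\tau_2)$ is $\operatorname{CDPH}(\bm\alpha,\bm P,\bm U,\bm Q_1,\bm Q_2)$ distributed. The claim pairs $(X_{1,\ell},X_{2,\ell})$, $\ell\ge1$, are i.i.d.\ copies of a non-negative vector $(X_1,X_2)$, and this sequence is independent of $(\tau_1,\tau_2)$. By \eqref{eq:alive}, the aggregate losses can be written as
\begin{equation}\label{eq:Y}
Y_k:=\sum_{\ell=1}^{\tau_k}X_{k,\ell}=\sum_{n=0}^{\sigma-1}b_k(Z(n))\,X_{k,n+1},\qquad k\in\{1,2\}.
\end{equation}
Their joint distribution depends only on the distributions of the counts and of the claims, so we may take the claims to be independent of the whole chain $Z$.

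Let $\mathcal L_X$ and $\mathcal L_Y$ be the joint Laplace transforms of $(X_1,X_2)$ and $(Y_1,Y_2)$. For $\theta_1,\theta_2\ge0$, define
\begin{equation}\label{eq:a}
a(z):=\mathcal L_X\bigl(\theta_1b_1(z),\theta_2b_2(z)\bigr),\qquad \bm A:=\diag(a).
\end{equation}
By \eqref{eq:Y}, we have $\mathbb E(e^{-\theta_1Y_1-\theta_2Y_2}\mid Z)=\prod_{n=0}^{\sigma-1}a(Z(n))$. Lemma \ref{lem:firststep} therefore gives
\begin{equation}\label{eq:LY}
\mathcal L_Y(\theta_1,\theta_2)=\bm\beta\bm g,\qquad\text{where}\quad \bm g=(\bm I-\bm A\bm T)^{-1}\bm A\bm t.
\end{equation}

\subsection{Independent or matrix-exponential summands}

Proposition 3.1 and Corollary 3.2 of \cite{BCPW25} can be read from \eqref{eq:LY}, the latter in a more general form.

\begin{corollary}\label{cor:ME}
Let $(Y_1,Y_2)$ be as in \eqref{eq:Y}.
\begin{enumerate}
\item[(i)] If $X_1$ and $X_2$ are independent, put $\zeta_k=\mathbb E(e^{-\theta_kX_k})$ and let $\bm v_k$ be as in Proposition \ref{prop:counts}. Then
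\[
\mathcal L_Y(\theta_1,\theta_2)=\zeta_1\zeta_2\,\bm\alpha(\bm I-\zeta_1\zeta_2\bm P)^{-1}\bm U(\bm v_1\odot\bm v_2).
\]
\item[(ii)] If $(X_1,X_2)$ is $\operatorname{MME}$, then so is $(Y_1,Y_2)$. This applies in particular when $X_1$ and $X_2$ are independent and matrix-exponential.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), the weights \eqref{eq:a} are those in the proof of Proposition \ref{prop:counts}, with $\zeta_0=\zeta_1\zeta_2$. In case (ii), each weight is the rational function $\mathcal L_X$ or its restriction to an axis, so \eqref{eq:LY} is rational by Cramer's rule.
\end{proof}

\subsection{Dependent phase-type summands}

We now prove the main result, which is Proposition 3.3 of \cite{BCPW25}.

\begin{proposition}\label{prop:main}
Suppose that $(X_1,X_2)$ is $\MPH(\bm\pi,\bm S,\bm R)$ distributed, and let $\bm s=-\bm S\bm 1$. Then the vector $(Y_1,Y_2)$ in \eqref{eq:Y} is $\MPH(\bm\beta\otimes\bm\pi,\bm G,\widetilde{\bm R})$ distributed, with state space $\mathcal F\times\mathcal C$ and
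\[
\bm G:=\bm I\otimes\bm S+\bm T\otimes(\bm s\bm\pi),\qquad
\widetilde{\bm R}:=\begin{pmatrix}\bm b_1\otimes\bm r_1\\ \bm b_2\otimes\bm r_2\end{pmatrix},
\]
where $\bm\beta$, $\bm T$, $\bm b_1$ and $\bm b_2$ are given by \eqref{eq:T} and \eqref{eq:b}.
\end{proposition}

\begin{proof}
The off-diagonal entries of $\bm G$ are non-negative and $-\bm G\bm 1=\bm t\otimes\bm s\ge\bm 0$, so $\bm G$ is a subintensity matrix. Fix $\theta_1,\theta_2\ge0$. The matrix $\bm D:=\diag\bigl((\theta_1,\theta_2)\widetilde{\bm R}\bigr)$ has diagonal blocks $\bm D_z=\diag(\theta_1b_1(z)\bm r_1+\theta_2b_2(z)\bm r_2)$, $z\in\mathcal F$. By Lemma \ref{lem:kulkarni}, the weights \eqref{eq:a} are $a(z)=\bm\pi(\bm D_z-\bm S)^{-1}\bm s$.

Let $\bm w$ be a column vector indexed by $\mathcal F$, and suppose that $\bm h=(\bm h_z)_{z\in\mathcal F}$ solves $(\bm D-\bm G)\bm h=\bm w\otimes\bm s$. With $y(z):=\bm\pi\bm h_z$, block $z$ of this system is $(\bm D_z-\bm S)\bm h_z-\bm s\,(\bm T\bm y)(z)=\bm s\,w(z)$, that is,
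\begin{equation}\label{eq:h}
\bm h_z=(\bm D_z-\bm S)^{-1}\bm s\;(\bm w+\bm T\bm y)(z).
\end{equation}
Multiplying by $\bm\pi$ on the left gives
\begin{equation}\label{eq:y}
\bm y=\bm A(\bm w+\bm T\bm y).
\end{equation}

For $\bm w=\bm 0$, Lemma \ref{lem:firststep} forces $\bm y=\bm 0$, and then $\bm h=\bm 0$ by \eqref{eq:h}. Thus $\bm D-\bm G$ is invertible. The case $\theta_1=\theta_2=0$ shows that $\bm G$ is invertible, so the stated parameters define an $\MPH$ distribution.

For $\bm w=\bm t$, equation \eqref{eq:y} is \eqref{eq:firststep}, so $\bm y=\bm g$. Hence, by \eqref{eq:LY},
\[
(\bm\beta\otimes\bm\pi)(\bm D-\bm G)^{-1}(-\bm G\bm 1)=(\bm\beta\otimes\bm\pi)\bm h=\bm\beta\bm g=\mathcal L_Y(\theta_1,\theta_2).
\]
By Lemma \ref{lem:kulkarni}, the left-hand side is the Laplace transform of $\MPH(\bm\beta\otimes\bm\pi,\bm G,\widetilde{\bm R})$. Since the Laplace transform determines a distribution on $[0,\infty)^2$, the result follows.
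\end{proof}

\begin{remark}\label{rem:general}
The only facts about the counts used in \eqref{eq:LY}, Corollary \ref{cor:ME}(ii) and Proposition \ref{prop:main} are the transience of $\bm T$ and \eqref{eq:alive}. These results therefore hold, with the same proofs, for any finite terminating chain $Z$ and any number of counts $\tau_k=\inf\{n\ge0:Z(n)\notin\mathcal F_k\}$, provided that none of the sets $\mathcal F_k\subseteq\mathcal F$ can be entered from its complement. One takes $b_k$ to be the indicator of $\mathcal F_k$. Such counts are the discrete analogue of the construction of \cite{Assaf84}.
\end{remark}

\begin{remark}
\cite{BCPW25} also mention the shifted counts $N_k=\tau_k-2+d_k$, with integers $d_k\ge0$. To cover them, let $d=\max\{d_1,d_2,2\}$, and set $Z(n)=Z(0)$ for $n<0$ and $Z(n)=(\partial,\partial)$ for $n\ge\sigma$. The window $(Z(n+2),Z(n+1),\dots,Z(n+2-d))$, $n\ge0$, is a finite Markov chain, which we terminate once all its entries equal $(\partial,\partial)$. Since $n<N_k$ exactly when $b_k(Z(n+2-d_k))=1$, Remark \ref{rem:general} applies to this chain and the counts $N_1,N_2$.
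\end{remark}

\section{Conclusion}\label{sec:conclusion}

The joint distribution of CDPH counts, and the Laplace transform of their compound sums with i.i.d.\ claim pairs independent of the counts, come from one first-step equation with two choices of weights. For MME claims the solution is rational. For $\MPH$ claims, the blocks of the proposed subintensity matrix interact only through the rank-one matrix $\bm s\bm\pi$, so its resolvent equation collapses to the first-step equation. This proves the representation of \cite{BCPW25} without a pathwise construction. Their other closure properties, moment formulas and estimation procedure are not treated here.

\end{document}
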